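# SHARP GROWTH OF THE CRANK-NICOLSON SCHEME IN THE ENERGY NORM AND THE CRITICAL STEP SIZE RATIO OF THE ϑ-SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ϑ-scheme is considered for an autonomous evolution equation without forcing, governed by a monotone potential operator on a Gelfand triple $V\subseteq H\subseteq V^*$, with initial value in $V$. If $V$ is a Hilbert space and the operator is strongly monotone and Lipschitz continuous with condition number $K>1$, then $n$ equidistant Crank-Nicolson (midpoint) steps increase the energy by a factor of at most $C(K)n^\sigma$, where $\sigma=((\sqrt K-1)/(\sqrt K+1))^2$. This exponent is optimal for every $K>1$. For a one-dimensional quasilinear diffusion equation with a Baire-generic pair of continuous flux and $H^1$ initial value, the piecewise linear Crank-Nicolson interpolants are unbounded in $L^2(0,T;H^1)$.

Moreover, for $1/2\le\vartheta<1$, $1<p<\infty$, and any $r>(\vartheta/(1-\vartheta))^p$, a problem with $p$-growth is constructed whose interpolants are unbounded in $L^p(0,T;V)$ on grids with step size ratios at most $r$. Hence Emmrich's bound on these ratios cannot be enlarged.

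**Keywords:** Monotone operator, gradient flow, Crank-Nicolson scheme, ϑ-scheme, non-uniform grid, lower bound.

*Mathematics Subject Classification.* 65M12, 47J35, 35K59, 47H05.

## 1. Introduction

The energy of a gradient flow decreases in time. A time discretisation may be unconditionally contractive in the pivot space and yet lack this property, and one would like to know how large the discrete energy can then become.

We study this question for the initial-value problem

$$u'+Au=0\quad\text{in }(0,T),\qquad u(0)=u_0\in V. \tag{1.1}$$

Here, $V\subseteq H\subseteq V^*$ is a Gelfand triple, and $A:V\to V^*$ is the derivative of a convex energy $\Phi$ that is comparable to $\|\cdot\|_V^p$. On a grid $\mathbb I:0=t_0<\dots<t_N=T$ with step sizes $\tau_n=t_n-t_{n-1}$ and ratios $r_n=\tau_n/\tau_{n-1}$, the ϑ-scheme is

$$\frac{u^n-u^{n-1}}{\tau_n}+Ax^n=0,\qquad x^n:=\vartheta u^n+(1-\vartheta)u^{n-1},\qquad u^0=u_0. \tag{1.2}$$

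Throughout, $1/2\le\vartheta<1$, and the Crank-Nicolson scheme means (1.2) with $\vartheta=1/2$. The piecewise linear interpolant of the values $u^n$ is denoted by $v_{\mathbb I}$.

Emmrich [3] proved that the piecewise constant function with values $x^n$ converges weakly in $L^p(0,T;V)$ on arbitrary grids. For $v_{\mathbb I}$, he obtained boundedness and weak convergence in this space if

$$\vartheta>\frac12,\qquad \max_n r_n\le r<\Big(\frac{\vartheta}{1-\vartheta}\Big)^p \tag{1.3}$$

(see [3, Lemma 3.4]), and he noted that no such bound is at hand otherwise. In [3], this bound serves to treat non-monotone perturbations. Kalita [5] later handled such perturbations by a compactness argument for the piecewise constant functions, which does not require it.

That the Crank-Nicolson scheme hardly damps stiff components is classical, see [9]. For linear problems with a right-hand side, Andreev and Schweitzer [1] estimate its stability constant in the parabolic space-time norms by means of a CFL number. Płociniczak [7] has recently shown that the nodal values can be unbounded in $H^1$ as $t\to\infty$ for the forced Stokes and Navier-Stokes equations, and has determined the worst growth for the Stokes problem. The cause there is a linear resonance with the force.

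For gradient systems, energy decay of algebraically stable methods under a step size restriction is studied in [4]. Discrete dissipation inequalities and counterexamples to stagewise energy monotonicity for diagonally implicit methods are given in [8].

Problem (1.1) has no force, and its exact solution is bounded in $V$. If $A$ is linear and symmetric, the spectral theorem shows that (1.2) does not increase the energy on any grid. One might therefore expect (1.3) to be superfluous for (1.1). We show that neither of its two requirements can be dropped.

Our main result concerns the Crank-Nicolson scheme on equidistant grids. Let $V$ be a Hilbert space, and let the potential operator $A$ be strongly monotone with constant $\mu$ and Lipschitz continuous with constant $L>\mu$. We prove that

$$\|u^n\|_V^2\le C(K)\,n^{\sigma}\|u_0\|_V^2,\qquad \sigma:=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2,\quad K:=\frac L\mu, \tag{1.4}$$

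and that this growth is attained, up to a constant, for every $K>1$ (Theorems 3.1 and 4.3). For one fixed problem, $\|v_{\mathbb I}\|^2_{L^2(0,T;V)}$ can grow along a subsequence like $N^\sigma$ times an arbitrarily slowly decaying factor. To our knowledge, neither the upper nor the lower bound has appeared before.

The extremal operators are abstract. Unboundedness, without a rate, also occurs for $u_t=(a(x,u_x))_x$. It is generic among continuous, uniformly parabolic fluxes and $H^1$ initial values, however close $K$ is to one (Theorem 5.1).

Finally, the number $(\vartheta/(1-\vartheta))^p$ in (1.3) cannot be replaced by a larger one, for any $p\in(1,\infty)$, even if $Au_0\in H$ (Theorem 6.1). The operator in this example depends on $\vartheta$, $p$, and the admitted ratio.

The upper bound rests upon a Lyapunov functional for the increments. For the lower bound, we prescribe a trajectory and recover the energy from the interpolation theorem of Taylor, Hendrickx, and Glineur [11]. Counterexamples to contractivity of Runge-Kutta methods have been built from prescribed gradients in [10]. The passage to a single problem uses the classical condensation of singularities.

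Section 2 fixes the assumptions. Estimate (1.4) is derived in Section 3 and shown to be optimal in Section 4. The diffusion equation is the subject of Section 5, and variable grids are treated in Section 6.

## 2. Notation and time continuous problem

The real, separable, reflexive space $V$ has norm $\|\cdot\|$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ for the dual pairing and dual norm. We use two classes of operators.

**Assumption P.** *The operator $A:V\to V^*$ is hemicontinuous and is the Gâteaux derivative of a convex functional $\Phi$ with $\Phi(0)=0$. There are $p\in(1,\infty)$ and $c,C>0$ such that*
$$\langle Av,v\rangle\ge c\|v\|^p,\qquad \|Av\|_*\le C\|v\|^{p-1}\qquad(v\in V).$$

**Assumption Q.** *The space $V$ is a Hilbert space with inner product $((\cdot,\cdot))$, and $A=\Phi'$ with $\Phi(0)=0$, $A0=0$. There are $0<\mu<L$ such that $\Phi-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\Phi$ are convex.*

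Assumption Q implies Assumption P with $p=2$, as well as $\frac\mu2\|v\|^2\le\Phi(v)\le\frac L2\|v\|^2$. Assumption P is a special case of the hypotheses of [3]. Hence (1.1) and (1.2) are uniquely solvable, with $u^n\in V$ (see [3, Section 2 and Theorem 3.1]). The exact solution satisfies $\Phi(u(t))\le\Phi(u_0)$, and it is Lipschitz continuous with values in $H$ if $Au_0\in H$ (see [2, Ch. III]).

Since $u^n=\int_0^1(6s-2)\,v_{\mathbb I}(t_{n-1}+s\tau_n)\,ds$, we have

$$\sum_{n=1}^N\tau_n\|u^n\|^p\le4^p\,\|v_{\mathbb I}\|^p_{L^p(0,T;V)}. \tag{2.1}$$

Lower bounds for the nodal values thus carry over to the interpolant.

## 3. Time discrete problem and a priori estimate

In Sections 3 to 5, we take $\vartheta=1/2$ and $\tau_n=\tau=T/N$, and we write $v_N$ for $v_{\mathbb I}$. In Sections 3 and 4, the letters $c,C$ denote positive constants that depend only on $K$.

Multiplying the norm of $V$ by $(\mu L)^{1/4}$, we may suppose that $\mu L=1$. Then

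$$m:=\frac{\mu+L}{2}=\frac{1+\sigma}{1-\sigma}>1 .$$

Define $G,S:V\to V$ by $((Gv,w))=\langle Av,w\rangle$ and $((Sv,w))=\frac2\tau(v,w)$. The operator $S$ is linear, bounded, symmetric, and positive, and the scheme becomes

$$Gx^n=g^n,\qquad x^n=\tfrac12(u^n+u^{n-1}),\qquad g^n:=\tfrac12S(u^{n-1}-u^n). \tag{3.1}$$

On $V\times V$, we consider the quadratic form

$$Q(x,g):=2m((x,g))-\|x\|^2-\|g\|^2 .$$

Assumption Q implies the standard inequality (see [6, Thm. 2.1.12], whose proof holds in any Hilbert space)

$$Q(v-w,Gv-Gw)\ge0\qquad(v,w\in V). \tag{3.2}$$

Let $D(v):=4((Sv,v))=\|(I+S)v\|^2-\|(I-S)v\|^2$. From $-Q(x,g)=\|x-g\|^2-2(m-1)((x,g))$, we obtain the algebraic relation

$$-Q\big(v+w,S(w-v)\big)=\|(I+S)v+(I-S)w\|^2+\frac{\sigma}{1-\sigma}\big(D(v)-D(w)\big). \tag{3.3}$$

We also need the numbers

$$\Pi_0:=1,\qquad \Pi_n:=\prod_{j=1}^n\frac{j}{j-\sigma},$$

which satisfy $c(n+1)^\sigma\le\Pi_n\le C(n+1)^\sigma$.

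**Theorem 3.1.** *Under Assumption Q, the Crank-Nicolson solution on an equidistant grid satisfies*
$$\|u^n\|^2\le Cn^\sigma\|u_0\|^2\qquad(n=1,\dots,N),$$
*with $\sigma$ from (1.4) and $C$ depending only on $K$.*

*Proof.* Put $d^n:=u^{n+1}-u^n$, $X_n:=\|(I+S)d^n\|^2$, and $D_n:=D(d^n)$. For $1\le n<N$,

$$2(x^{n+1}-x^n)=d^n+d^{n-1},\qquad 2(g^{n+1}-g^n)=S(d^{n-1}-d^n).$$

Hence (3.2) and (3.3) give

$$\|(I+S)d^n+(I-S)d^{n-1}\|^2+\frac\sigma{1-\sigma}(D_n-D_{n-1})\le0 .$$

To the first term we apply the identity

$$\|y+z\|^2=(1-k)\Big(\|y\|^2-\frac1k\|z\|^2\Big)+\frac1k\|ky+z\|^2,\qquad k=1-\frac\sigma n .$$

Dropping the last square and multiplying by $n/\sigma$, we find

$$X_n+\frac{nD_n}{1-\sigma}\le\frac{X_{n-1}-D_{n-1}}{k}+\frac{nD_{n-1}}{1-\sigma}
=\frac n{n-\sigma}\Big(X_{n-1}+\frac{(n-1)D_{n-1}}{1-\sigma}\Big).$$

By induction, $\|d^n\|^2+\|Sd^n\|^2\le X_n\le\Pi_nX_0$. Since $u^n=x^n+\frac12d^{n-1}$ and $\mu\|x^n\|\le\|g^n\|=\frac12\|Sd^{n-1}\|$, it follows that $\|u^n\|^2\le Cn^\sigma X_0$.

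It remains to estimate $X_0=4\|x^1-u_0-g^1\|^2$. From $g^1=S(u_0-x^1)$ we get $((g^1,x^1))\le((g^1,u_0))$. Together with $Q(x^1,g^1)\ge0$, this yields
$$\|x^1\|^2+\|g^1\|^2\le2m\|g^1\|\,\|u_0\|.$$
Thus $\|x^1\|,\|g^1\|\le2m\|u_0\|$, and $X_0\le C\|u_0\|^2$. $\square$

**Remark 3.2.** In this setting, unbounded growth as $\tau\to0$ requires $Au_0\notin H$. Indeed, if $Au_0\in H$, monotonicity gives $|d^0|\le\tau|Au_0|$ and
$$|d^n|^2+2\mu\tau\|x^{n+1}-x^n\|^2\le|d^{n-1}|^2.$$
Hence $\sum_n\|u^{n+1}-u^{n-1}\|=2\sum_n\|x^{n+1}-x^n\|\le(2T/\mu)^{1/2}|Au_0|$.

## 4. Optimality of the exponent

For pairs $P=(x,g)$ and $\tilde P=(\tilde x,\tilde g)$, let $\Omega(P,\tilde P):=((g,\tilde x))-((\tilde g,x))$. We keep the normalisation $\mu L=1$.

**Lemma 4.1.** *Let $P_i=(x_i,g_i)$, $i=0,\dots,M$, be pairs of vectors of a Euclidean space, with $P_0=0$. If*
$$(L-\mu)\,|\Omega(P_i,P_j)|\le Q(P_i-P_j)\qquad\text{for all }i<j, \tag{4.1}$$
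*then there is a function $\Phi$ as in Assumption Q with $\nabla\Phi(x_i)=g_i$ for all $i$.*

*Proof.* By [11, Thm. 4], a $\mu$-strongly convex function with $L$-Lipschitz gradient, values $f_i$, and gradients $g_i$ at the points $x_i$ exists if and only if, for all $i,j$,

$$f_i-f_j-((g_j,x_i-x_j))\ge\frac{\|g_i-g_j\|^2+\mu L\|x_i-x_j\|^2-2\mu((g_i-g_j,x_i-x_j))}{2(L-\mu)} .$$

For $f_i:=\frac12((g_i,x_i))$, the left-hand side equals $\frac12((g_i-g_j,x_i-x_j))+\frac12\Omega(P_i,P_j)$. The condition then reads $Q(P_i-P_j)+(L-\mu)\Omega(P_i,P_j)\ge0$. $\square$

The trajectory we construct has two components. The first oscillates and makes the square dropped in the proof of Theorem 3.1 vanish. The second decays slowly and acts as a clock: it keeps the points belonging to different times far enough apart for (4.1) to hold.

**Lemma 4.2.** *For every $M\in\mathbb N$ there are a Euclidean space $E$, a symmetric positive definite operator $S$ on $E$ with $\|S\|\le CM$, a function $\Phi$ as in Assumption Q, and a solution $u^0,\dots,u^M$ to (3.1) with $G=\nabla\Phi$ such that*
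$$\|u^0\|\le C,\qquad\|u^n\|^2\ge cn^\sigma\quad(n=1,\dots,M).$$

*Proof. Step 1: The oscillating component.* Let $\nu$ be the probability measure on $(0,1)$ with density proportional to $\xi^{1-2\sigma}(1-\xi^2)^{\sigma-1}$. Euler's beta integral and $1-\xi\le1-\xi^2$ give

$$\int\xi^{2n}d\nu=\frac1{\Pi_n},\qquad\int\xi^{2n}(1-\xi)^{2l}d\nu\le C(n+1)^{-\sigma-2l}\quad(l=0,1,2). \tag{4.2}$$

Let $\nu_M$ be the Gaussian quadrature rule for $\nu$ with $M+2$ nodes. Its nodes lie in $(0,1)$ and its weights are positive. In the Euclidean space $E_1:=L^2(\nu_M)$, polynomials of degree at most $M+1$ have the same norm as in $L^2(\nu)$. Only such polynomials occur below.

Let $S$ act on $E_1$ as multiplication by $(1-\xi)/(1+\xi)$, and set

$$y_n:=\Pi_{n+1}\xi^n,\qquad w^n:=\tfrac12(-1)^n(1+\xi)y_n\qquad(n=0,\dots,M).$$

Then $(I+S)w^n=(-1)^ny_n$ and $(I-S)w^n=(-1)^n\xi y_n$. By (4.2),

$$\|w^0\|\le\Pi_1,\qquad\|w^n\|^2\ge\frac{\Pi_n}4,\qquad D(w^n)=\frac{\sigma\,\Pi_{n+1}}{n+1-\sigma}. \tag{4.3}$$

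For $n\ge1$, the pair $\frac12\big(w^n+w^{n-1},S(w^{n-1}-w^n)\big)$ equals $(-1)^nW_n$, where

$$W_n:=\tfrac14\big((1+\xi)(y_n-y_{n-1}),\,-(1-\xi)(y_n+y_{n-1})\big).$$

With $\kappa:=n+1-\sigma>1$, we have $\|y_n-\xi y_{n-1}\|^2=\sigma^2\Pi_n/\kappa^2$. Therefore (3.3) and (4.3) yield

$$4Q(W_n)=\frac{\sigma^2\Pi_n}{1-\sigma}\Big(\frac1{\kappa-1}-\frac{\kappa+1}{\kappa^2}\Big)=\frac{\sigma^2\Pi_n}{(1-\sigma)\kappa^2(\kappa-1)}>0. \tag{4.4}$$

Let $\Delta$ denote the forward difference in $n$. We have $|\Delta^j\Pi_n|\le C(n+1)^{\sigma-j}$ for $j\le2$, and $\Delta\xi^n=-(1-\xi)\xi^n$. The product rule for differences and (4.2) show that
$$\|(1-\xi)^l\Delta^jy_n\|_{L^2(\nu)}\le C(n+1)^{\sigma/2-j-l}\qquad(j+l\le2).$$
Consequently,

$$\|W_n\|\le Cn^{\sigma/2-1},\qquad\|W_{n+1}-W_n\|\le Cn^{\sigma/2-2}.$$

For $1\le i<j\le M$, put $\delta_{ij}:=\min\{1,(j-i)/i\}$, so that $\delta_{ij}\ge1/i$. The last two estimates give

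$$\|W_i-W_j\|\le C\delta_{ij}\,i^{\sigma/2-1}.$$

By (4.4) and the parallelogram identity, $Q(W_i+W_j)\ge-Q(W_i-W_j)$. Moreover, $\Omega(W_i,W_j)=\Omega(W_i,W_j-W_i)$. We conclude that

$$Q(W_i\pm W_j)\ge-C\delta_{ij}^2\,i^{\sigma-1},\qquad|\Omega(W_i,W_j)|\le C\delta_{ij}\,i^{\sigma-2}\le C\delta_{ij}^2\,i^{\sigma-1}. \tag{4.5}$$

*Step 2: The clock.* Let $E_2$ have an orthonormal basis $\{e_l\}$, indexed by the integers $l\ge0$ with $2^l\le M$. Set

$$\rho_l:=\exp(-2^{-l}),\qquad Se_l:=m\,\frac{1+\rho_l}{1-\rho_l}\,e_l,\qquad z^n:=\sum_l2^{-l(1-\sigma)/2}\rho_l^n\,e_l .$$

Then $\|S\|\le CM$, and $\|z^0\|\le C$ because $\sigma<1$. The midpoints $\bar z^n:=\frac12(z^n+z^{n-1})$ satisfy $\frac12S(z^{n-1}-z^n)=m\bar z^n$.

For $1\le i<j\le M$, choose $l$ with $2^l\le i<2^{l+1}$. The $l$-th coordinate alone shows that

$$\|\bar z^i-\bar z^j\|\ge\tfrac12e^{-2}\,i^{(\sigma-1)/2}\big(1-e^{-(j-i)/i}\big)\ge c\,\delta_{ij}\,i^{(\sigma-1)/2}. \tag{4.6}$$

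*Step 3: Interpolation.* In $E:=E_1\oplus E_2$, let $u^n:=\varepsilon w^n\oplus z^n$. The pairs $(x^n,g^n)$ from (3.1) are

$$P_n=\varepsilon(-1)^nW_n\oplus(\bar z^n,m\bar z^n).$$

On pairs of the form $(z,mz)$, the form $\Omega$ vanishes and $Q(z,mz)=(m^2-1)\|z\|^2$. From (4.5) and (4.6) we infer, for $1\le i<j\le M$,

$$Q(P_i-P_j)-(L-\mu)|\Omega(P_i,P_j)|\ge(c-C\varepsilon^2)\,\delta_{ij}^2\,i^{\sigma-1}.$$

This is nonnegative for some $\varepsilon>0$ depending only on $K$. With $P_0:=0$, condition (4.1) for $i=0$ follows from (4.4). Lemma 4.1 now provides $\Phi$, and (4.3) gives the asserted bounds. $\square$

**Theorem 4.3.** *Let $K>1$ and $T>0$.*

*(i) For every $N$ there is a finite-dimensional problem (1.1) that satisfies Assumption Q with $\mu=K^{-1/2}$, $L=K^{1/2}$, as well as $|v|^2\le CT\|v\|^2$, and whose Crank-Nicolson solution with $\tau=T/N$ obeys*
$$\|u^n\|^2\ge cn^\sigma\|u_0\|^2>0\qquad(n=1,\dots,N).$$

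*(ii) For every positive null sequence $\{\eta_N\}$ there is one problem (1.1) that satisfies Assumption Q with the same $\mu,L$, with $V$ compactly embedded in $H$, such that*
$$\limsup_{N\to\infty}\frac{\|v_N\|^2_{L^2(0,T;V)}}{\eta_NN^\sigma}=\infty .$$

*Proof.* For (i), apply Lemma 4.2 with $M=N$. Take $V=E$, and let $H$ be $E$ with the inner product $(v,w):=\frac\tau2((Sv,w))$.

For (ii), choose increasing integers $N_k\ge2^k$ with $\eta_{N_k}\le16^{-k}$. Let $E_k,S_k,\Phi_k,u^n_k$ be given by Lemma 4.2 for $M_k:=\lceil2^{-k}N_k\rceil$. Let $V$ be the Hilbert sum of the spaces $E_k$, and let $H$ be their Hilbert sum with respect to the inner products $\frac T{2N_k}((S_k\cdot,\cdot))$. On $E_k$ we have $|v|^2\le C2^{-k}T\|v\|^2$, so the embedding is compact and dense.

The functional
$$\Phi(v):=\sum_k2^{-k}\Phi_k(2^{k/2}v_k)$$
satisfies Assumption Q, and $u_0:=(2^{-k/2}u_k^0)_k$ belongs to $V$. The scheme acts on each block separately. For $N=N_k$ and $n\le M_k$, the $k$-th block of its solution is $2^{-k/2}u^n_k$. By (2.1),

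$$\|v_{N_k}\|^2_{L^2(0,T;V)}\ge c\,\frac T{N_k}\,2^{-k}M_k^{1+\sigma}\ge cT\,8^{-k}N_k^\sigma\ge cT\,2^k\eta_{N_k}N_k^\sigma .\qquad\square$$

## 5. A quasilinear diffusion equation

Fix $0<\mu<L$. Let $\mathcal A$ be the set of continuous functions $a:[0,\pi]\times\mathbb R\to\mathbb R$ with

$$a(x,0)=0,\qquad\mu\le\frac{a(x,y)-a(x,\tilde y)}{y-\tilde y}\le L\quad(y\ne\tilde y).$$

With locally uniform convergence, $\mathcal A$ is completely metrisable. We consider the Neumann problem

$$u_t=(a(x,u_x))_x\quad\text{in }(0,T)\times(0,\pi),\qquad a(x,u_x)=0\quad\text{at }x=0,\pi. \tag{5.1}$$

Here, $V$ and $H$ consist of the functions of mean zero in $H^1(0,\pi)$ and $L^2(0,\pi)$, respectively, with $\|v\|=\|v_x\|_{L^2}$. The operator $\langle Av,w\rangle=\int_0^\pi a(x,v_x)w_x\,dx$ satisfies Assumption Q.

**Theorem 5.1.** *Let $0<\mu<L$ and $T>0$. For all $(a,u_0)$ in a dense $G_\delta$ subset of $\mathcal A\times V$, the Crank-Nicolson interpolants for (5.1) on equidistant grids satisfy*
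$$\limsup_{N\to\infty}\|v_N\|_{L^2(0,T;V)}=\infty .$$

After rescaling time, we may assume $\mu L=1$. Let $b(x,\cdot)$ be the inverse of $a(x,\cdot)$. The map $a\mapsto b$ is then a homeomorphism of $\mathcal A$ onto itself. We use $(b,q^0)\in\mathcal A\times L^2$ as the parameter, where $q^n:=u^n_x$.

The weak form of the scheme says that the flux $z_n:=a(\cdot,\frac12(q^n+q^{n-1}))$ lies in $H^1_0$ and that $\tau z_n'=u^n-u^{n-1}$. Thus $z_n\in H^2\cap H_0^1$ and

$$b(\cdot,z_n)-\frac\tau2z_n''=q^{n-1},\qquad q^n=2b(\cdot,z_n)-q^{n-1}. \tag{5.2}$$

By monotonicity, these equations determine $z_n$ and $q^n$ uniquely.

**Lemma 5.2.** *Fix $N$. Let $b_k,b\in\mathcal A$ be such that $b_k(\cdot,z)\rightharpoonup b(\cdot,z)$ in $L^2$ for every $z\in\mathcal C([0,\pi])$, and let $q_k^0\rightharpoonup q^0$ in $L^2$. Then the solutions to (5.2) satisfy $z_{n,k}\to z_n$ uniformly and $q^n_k\rightharpoonup q^n$ in $L^2$ for $n=1,\dots,N$.*

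*Proof.* Suppose that $q^{n-1}_k\rightharpoonup q^{n-1}$. Testing (5.2) by $z_{n,k}$ bounds this sequence in $H^1_0$. A subsequence converges weakly in $H_0^1$ and uniformly to some $z$. The uniform Lipschitz bound gives $b_k(\cdot,z_{n,k})\rightharpoonup b(\cdot,z)$, so $z$ solves the limit equation. Hence $z=z_n$, the whole sequence converges, and $q^n_k\rightharpoonup q^n$. The assertion follows by induction. $\square$

*Proof of Theorem 5.1.* By Lemma 5.2, $F_N(b,q^0):=\tau\sum_{n=1}^N\|q^n\|_{L^2}^2$ is lower semicontinuous. So the sets $\{\sup_NF_N>R\}$, $R\in\mathbb N$, are open. In view of Baire's theorem and (2.1), it suffices to show that they are dense.

Fix $(b_*,q_*)$ and $\delta>0$. We find parameters within distance $O(\delta)$ of $(b_*,q_*)$, in the uniform and the $L^2$ norm, for which $\sup_NF_N$ is as large as we wish.

*Step 1: Reduction to the heat equation.* Choose a sine polynomial $\zeta_0\neq0$ with $\|b_*(\cdot,\zeta_0)-q_*\|_{L^2}\le\delta$. Define $b$ by $b(x,0)=0$, with $\partial_yb=1$ in the strip $|y-\zeta_0(x)|<\delta$ and $\partial_yb=\partial_yb_*$ elsewhere. Then $b\in\mathcal A$ and $|b-b_*|\le2L\delta$. In the strip, $b(x,y)=y+\beta(x)$ with a continuous function $\beta$.

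Let $\zeta$ solve the heat equation with homogeneous Dirichlet conditions and initial value $\zeta_0$. Choose $T_0\in(0,T]$ such that $|\zeta-\zeta_0|\le\delta/2$ for $t\le T_0$.

For any $J\in\mathbb N$ there are numbers $0<\gamma_1<\dots<\gamma_J$ and functions $\chi_j\in\mathcal C_c^\infty((-\delta,\delta)\setminus\{0\})$, with values in $[0,1]$ and disjoint supports, such that

$$I_{jl}(t,x):=\int_0^t\chi_j\big(\zeta(s,x)-\zeta_0(x)\big)\gamma_le^{-\gamma_ls}ds
\quad\text{satisfies}\quad\int_0^\pi I_{jj}(T_0/2,x)\,dx\ge2. \tag{5.3}$$

To see this, suppose that the supports already chosen avoid $(-\delta',\delta')$, where $0<\delta'\le\delta$. Take $t'\in(0,T_0/2]$ with $|\zeta-\zeta_0|<\delta'$ for $t\le t'$. Then take $\gamma_j$ larger than its predecessors with $\pi(1-e^{-\gamma_jt'})>2$. The analytic function $\zeta-\zeta_0\not\equiv0$ vanishes only on a null set. Hence (5.3) holds for a suitable approximation $\chi_j$ from below of the indicator function of $(-\delta',\delta')\setminus\{0\}$.

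*Step 2: A large alternating sum.* In this step, $J$ is fixed and $\tau\to0$. Put

$$\alpha:=\frac\delta{\sqrt J},\qquad k_j:=\Big\lceil\frac2{\tau\sqrt{\gamma_j}}\Big\rceil,\qquad\psi:=\alpha\sum_{j=1}^J\sin(k_jx),\qquad q^0:=\beta+\zeta_0+\psi .$$

For small $\tau$, the $k_j$ are distinct, so $\|\psi\|_{L^2}=\delta\sqrt{\pi/2}$. Thus $\|q^0-q_*\|_{L^2}=O(\delta)$ independently of $J$.

One Crank-Nicolson step for the heat equation multiplies $\sin(k_jx)$ by $-(1-\tau\tilde\gamma_j)$, where $\tilde\gamma_j:=4/(2\tau+\tau^2k_j^2)\to\gamma_j$. The discrete heat flow starting from $\zeta_0+\psi$ therefore has the midpoint values

$$\bar\zeta_n+(-1)^{n-1}\tau\phi_n,\qquad\phi_n:=\frac\alpha2\sum_{l=1}^J\tilde\gamma_l(1-\tau\tilde\gamma_l)^{n-1}\sin(k_lx). \tag{5.4}$$

Here, the $\bar\zeta_n$ are the midpoint values belonging to $\zeta_0$. They satisfy $\bar\zeta_n=\zeta(t_n)+O(\tau)$ and $|\bar\zeta_{n+1}-\bar\zeta_n|\le C_0\tau$ uniformly in $x$, with $C_0$ independent of $J$. The functions $\phi_n$ are uniformly bounded as $\tau\to0$.

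For small $\tau$ and $t_n\le T_0$, the values (5.4) thus stay in the strip. There, (5.2) is the discrete heat equation for $q^n-\beta$. By uniqueness, $z_n$ equals (5.4).

Now define

$$h(x,y):=\sum_{j=1}^J\sin(k_jx)\int_0^y\chi_j(s-\zeta_0(x))\,ds,\qquad Z_n:=\sum_{i=1}^n(-1)^{i-1}h(\cdot,z_i).$$

We have $|h|\le2\delta$ and $|h_y|\le1$, and $h_{yy}$ is bounded independently of $\tau$. For $t_n\le T_0$, Taylor's formula gives

$$Z_n=\sum_{i=1}^n(-1)^{i-1}h(\cdot,\bar\zeta_i)+\tau\sum_{i=1}^nh_y(\cdot,\bar\zeta_i)\,\phi_i+O(\tau).$$

Pairing consecutive terms bounds the first sum by $2\delta+C_0T$. The second term consists of Riemann sums and equals, uniformly in $n$ and $x$,

$$\frac\alpha2\sum_{j,l=1}^J\sin(k_jx)\sin(k_lx)\,I_{jl}(t_n,x)+o(1).$$

The functions $I_{jl}$ are smooth and independent of $\tau$, whereas $k_j\to\infty$ and $|k_j-k_l|\to\infty$ for $j\neq l$. After integration over $x$, the terms with $j\ne l$ vanish in the limit and $\sin^2(k_jx)$ contributes its mean $1/2$, uniformly in $n$. By (5.3),

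$$\int_0^\pi Z_n\,dx\ge\frac{\delta\sqrt J}2-\pi(2\delta+C_0T)-o(1)\qquad(T_0/2\le t_n\le T_0).$$

Choosing first $J$ and then $N$ large, we can make $\tau\sum_{t_n\le T_0}\|Z_n\|_{L^2}^2$ arbitrarily large.

*Step 3: Perturbation of the flux.* Keep $J$ and $N$ fixed, and let

$$b_k(x,y):=b(x,y)+(1-\mu)\sin(kx)\,h(x,y).$$

Since $h_y$ vanishes outside the strip and $2-\mu\le L$, we have $b_k\in\mathcal A$. Moreover, $|b_k-b|\le2\delta$. By the Riemann-Lebesgue lemma, Lemma 5.2 applies with $q^0_k=q^0$, so that $z_{n,k}\to z_n$ uniformly.

From (5.2) we have $q^n=(-1)^nq^0+2\sum_{i=1}^n(-1)^{n-i}b(\cdot,z_i)$, and likewise for $q_k^n$. Hence

$$q^n_k-q^n-2(1-\mu)(-1)^{n-1}\sin(kx)\,Z_n\to0\quad\text{uniformly as }k\to\infty .$$

It follows that $\|q^n_k\|_{L^2}^2\to\|q^n\|^2_{L^2}+2(1-\mu)^2\|Z_n\|^2_{L^2}$. By Step 2, $F_N(b_k,q^0)$ can be made arbitrarily large. $\square$

## 6. Variable time grids

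For $\vartheta>1/2$, stiff components are damped by the factor $\varrho:=(1-\vartheta)/\vartheta$ in each step. The following construction uses decreasing steps to move the solution into a very stiff component. It then uses increasing steps whose growth outweighs the damping.

**Theorem 6.1.** *Let $\vartheta\in[1/2,1)$, $p\in(1,\infty)$, $r>(\vartheta/(1-\vartheta))^p$, and $T>0$. There are a weighted $\ell^p$ space $V$ compactly embedded in $H=\ell^2$, an operator $A$ satisfying Assumption P with exponent $p$, an initial value $u_0\in V$ with $Au_0\in H$, a number $\omega>0$, and grids $\mathbb I_k$ such that*

$$\max_n\tau_n(\mathbb I_k)\to0,\qquad\omega\le r_n(\mathbb I_k)\le r,\qquad\|v_{\mathbb I_k}\|_{L^p(0,T;V)}\to\infty .$$

*If $p\ge2$, then also $\langle Av-Aw,v-w\rangle\ge c\|v-w\|^p$ for some $c>0$. If $p=2$, then Assumption Q holds with constants depending on $\vartheta$ and $r$.*

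*Proof.* All constants below depend only on $\vartheta,p,r$. Put $s:=(1-\vartheta)/8$. Since $r\varrho^p>1$, there is $\ell\in\mathbb N$ with $(r\varrho^p)^\ell s^2\ge2$. Let $\omega:=r^{-\ell}$ and $E_n:=(s^2/\omega)^n$. Then $\omega\le s^2/2$ and $E_n\ge1$.

*Step 1: Decreasing steps.* Let $M\ge4$ and $0<\varepsilon\le s^M$. In $\mathbb R^{M+2}$, with its standard inner product and basis $e_0,\dots,e_{M+1}$, set

$$u^n:=(-s)^n(e_n+e_{n+1})\quad(0\le n<M),\qquad u^M:=\varepsilon e_{M+1},\qquad\tau_n:=\omega^n\quad(1\le n\le M).$$

We use the norm

$$\|v\|^p:=\sum_jw_j|v_j|^p,\qquad w_j:=s^{-pj}E_j\quad(j\le M),\qquad w_{M+1}:=\varepsilon^{-p}E_M .$$

Then $|v|\le3\|v\|$ and $\|u^M\|^p=E_M$. For $1\le n\le M$, the vectors $x^n$ from (1.2) and $g^n:=(u^{n-1}-u^n)/\tau_n$ are supported in $\{n-1,n,n+1\}$. Inspection of these coordinates gives

$$\|x^n\|\le CE_n^{1/p},\qquad\|g^n\|_*\le CE_n^{1-1/p}. \tag{6.1}$$

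We claim that, for $1\le j,n\le M$,

$$(g^n,x^n)\ge14E_n/s,\qquad(g^n,x^j)\le2E_n/s\quad(j\ne n). \tag{6.2}$$

Indeed,
$$\frac{s^2}{E_n}(g^n,x^j)=s^{2-2n}\big(u^{n-1}-u^n,\,(1-\vartheta)u^{j-1}+\vartheta u^j\big).$$
We have $s^{2-2n}|u^{n-1}|^2=2$, and every other product $s^{2-2n}(u^i,u^{i'})$ with $i,i'\ge n-1$ has modulus at most $s$. The displayed expression is therefore at least $2(1-\vartheta)-2s=14s$ for $j=n$, and at most $2s$ for $j>n$. For $j=n-1$, it is at most $3-(1-\vartheta)/s<0$. It equals $-\vartheta/s$ for $j=n-2$ and vanishes for $j<n-2$. This proves (6.2).

*Step 2: The operator.* Let $\mathcal Jv:=(w_j|v_j|^{p-2}v_j)_j$ be the gradient of $\|v\|^p/p$. The product $(\mathcal Jx^n,x^j)$ vanishes for $|j-n|>2$. By (6.1), we can thus fix $\delta\in(0,1]$, independent of $M$ and $\varepsilon$, such that $\delta|(\mathcal Jx^n,x^j)|\le E_n/s$ for all $j,n$.

With $h^n:=g^n-\delta\mathcal Jx^n$ and $b_n:=3E_n/s$, define

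$$Av:=\delta\mathcal Jv+\sum_{n=1}^M\left(\frac{\big((h^n,v)-b_n\big)_+}{(h^n,x^n)-b_n}\right)^{p-1}h^n .$$

By (6.2), the denominators are at least $10E_n/s$, and $(h^n,x^j)\le b_n$ for $j\ne n$. Hence $Ax^n=g^n$, so $u^0,\dots,u^M$ solves (1.2).

Each summand is the gradient of a convex $\mathcal C^1$ function and vanishes at the origin. Consequently, $A$ is a continuous monotone potential operator with $(Av,v)\ge\delta\|v\|^p$. For $p\ge2$, it inherits uniform monotonicity from $\mathcal J$.

Let $R_n$ be the projection onto the coordinates $n-1,n,n+1$. From (6.1) we have $\|h^n\|_*^p\le CE_n^{p-1}$. Hölder's inequality then gives

$$|(Av,\tilde v)|\le\|v\|^{p-1}\|\tilde v\|+C\sum_n\|R_nv\|^{p-1}\|R_n\tilde v\|\le C\|v\|^{p-1}\|\tilde v\| .$$

For $p=2$, the same estimate applied to differences bounds the Lipschitz constant of $A$. Only the summands with $n\le2$ can contribute to $Au^0$, and they do not depend on $M$ or $\varepsilon$. Hence $\|u^0\|+|Au^0|\le C$.

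*Step 3: Increasing steps.* Continue the scheme with $\tau_{M+j}:=r^j\omega^M$ for $j=1,\dots,\ell M$. With $n_*:=(\ell+1)M$, we have $\tau_{n_*}=1$ and $\sum_{n\le n_*}\tau_n\le C_1$, where $C_1\ge1$ is independent of $M$.

Testing (1.2) by $x^n$ and using $\vartheta\ge1/2$, we obtain

$$2\delta\sum_{n=M+1}^{n_*}\tau_n\|x^n\|^p\le|u^M|^2=\varepsilon^2 .$$

For fixed $M$, these norms $\|x^n\|$ tend to zero with $\varepsilon$, whereas $\|u^M\|^p=E_M$ does not change. Since $u^n=x^n/\vartheta-\varrho u^{n-1}$, we can fix $\varepsilon=\varepsilon(M)$ such that $\|u^{n_*}\|\ge\frac12\varrho^{\ell M}\|u^M\|$. Thus

$$\tau_{n_*}\|u^{n_*}\|^p\ge2^{-p}\big((r\varrho^p)^\ell s^2\big)^M\ge2^{M-p}. \tag{6.3}$$

*Step 4: A single problem.* For $k\in\mathbb N$, choose $\lambda_k\in(0,2^{-k}]$ so small that, with $\alpha_k:=2^{-k}\lambda_k$,

$$C_1\lambda_k\le T/2,\qquad\alpha_k^{2-p}\lambda_k^{-1}\ge2^{kp}.$$

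This is possible because $p>1$. Then choose $M=M_k\ge4$ with $\alpha_k^22^{M_k}\ge k$, and rescale the corresponding construction by

$$\|v\|_k^p:=\alpha_k^{2-p}\lambda_k^{-1}\|v\|^p,\qquad A_kv:=\frac{\alpha_k}{\lambda_k}A\Big(\frac v{\alpha_k}\Big).$$

The constants in the coercivity, growth, monotonicity, and Lipschitz estimates are unchanged. The vectors $\alpha_ku^n$ solve the scheme for $A_k$ with steps $\lambda_k\tau_n$. Moreover,

$$|v|\le3\cdot2^{-k}\|v\|_k,\qquad\|\alpha_ku^0\|_k^p\le C4^{-k},\qquad|A_k(\alpha_ku^0)|\le C2^{-k}.$$

Let $V$ be the $\ell^p$ sum of these normed spaces, and let $H$ be the $\ell^2$ sum of the underlying Euclidean spaces. The embedding is dense and compact. The direct sum $A$ of the operators $A_k$ satisfies the same estimates. By dominated convergence, it is hemicontinuous and is the Gâteaux derivative of the sum of the potentials. The vector $u_0:=(\alpha_ku^0)_k$ lies in $V$, and $Au_0\in H$.

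Let $\mathbb I_k$ begin with the steps $\lambda_k\tau_1,\dots,\lambda_k\tau_{n_*}$. The remaining interval has length at least $T/2\ge\lambda_k$, and we divide it into equal steps of length between $\lambda_k/2$ and $\lambda_k$. All steps are then at most $\lambda_k$, and all ratios lie in $[\omega,r]$. Considering only the $k$-th block, we conclude from (2.1) and (6.3) that

$$4^p\|v_{\mathbb I_k}\|^p_{L^p(0,T;V)}\ge\lambda_k\|\alpha_ku^{n_*}\|_k^p\ge\alpha_k^22^{M_k-p}\ge2^{-p}k .\qquad\square$$

**Remark 6.2.** For $p=2$ and $\vartheta>1/2$, the condition number in Theorem 6.1 cannot be arbitrarily close to one. Under Assumption Q, expanding $\Phi$ at $x^n$ gives

$$\Phi(u^n)-\Phi(u^{n-1})\le-\frac{|u^n-u^{n-1}|^2}{\tau_n}+\frac{L(1-\vartheta)^2-\mu\vartheta^2}2\,\|u^n-u^{n-1}\|^2 .$$

So the energy is nonincreasing on every grid if $K\le(\vartheta/(1-\vartheta))^2$. For $\vartheta>1/2$, we have not determined the critical ratio for a fixed larger $K$, nor settled the borderline case $r=(\vartheta/(1-\vartheta))^p$.
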